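# SHARP SPARSITY LIMITS FOR THE GROUP LASSO ON COSINES AND BLOCKS OF SPIKES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines how many non-zero groups the group Lasso can identify in a dictionary of $n$ cosines, taken singly, and $n$ spikes, grouped into intervals of length $d$. Kadkhodaie Elyaderani et al. guarantee recovery of order $n/(d^3\log n)$ groups. We consider sufficiently strong signals with a uniformly random support and independent random group signs, and let $n\to\infty$. For $\log n\ll d\ll\sqrt n/\log n$, the customary square-root weights have the exact threshold $n/(2d\log(n/d))$. For $\log n\ll d\ll n^{2/3}/\log n$, the best weights fixed in advance have the exact threshold $n/\sqrt{d\log(n/d)}$, which is attained with block weights that grow essentially as $d^{1/4}$. Above these thresholds, up to sparsity $n/\log n$, some arbitrarily strong signals cause failure with probability at least $1/2-o(1)$. The remaining loss in $d$ is due to the Euclidean norm. For every block-incoherent dictionary we construct other group norms that, for strong enough signals, recover the support under a sparsity condition free of the group sizes.

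***Index Terms***— Group Lasso, support recovery, lower bounds, unequal group sizes, primal-dual witness.

## 1. INTRODUCTION

Separating a signal into an oscillatory part and a few localized anomalies leads naturally to regression with groups of very different sizes. We observe
$$y=X\beta^*+w,\qquad w\sim\mathcal N(0,\sigma^2I_n),\tag{1}$$
where the columns of $X\in\mathbb R^{n\times p}$ are partitioned into $G$ groups $X_g\in\mathbb R^{n\times d_g}$, and only $s$ of the corresponding subvectors $\beta^*_g$ are non-zero. Their indices are to be found by solving
$$\min_{\beta}\ \tfrac12\|y-X\beta\|^2+\sum_g\lambda_g\,\Omega_g(\beta_g).\tag{2}$$
Unless stated otherwise, every $\Omega_g$ is the Euclidean norm, so that (2) is the group Lasso. The customary weights are $\lambda_g\propto\sqrt{d_g}$ [3].

For these weights, Kadkhodaie Elyaderani, Jain, Druce, Gonella and Haupt [1] give a recovery guarantee for random signals. Besides coherence and signal strength conditions, it requires
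$$s\le c\,\min\left\{\frac{G}{\|X\|^2\log p},\ \frac{d_{\min}}{d_{\max}^2}\,\frac{\mu_B^{-2}}{\log p}\right\},\tag{3}$$
where $\mu_B$ is the block coherence. Their example, taken from structural health monitoring, combines single cosines with blocks of $d$ spikes. There (3) becomes $s\le cn/(d^3\log n)$. We ask how much of the factor $d^3$ is necessary.

### 1.1. Related works

For singleton groups, Candès and Plan [4] need only the first term of (3). Ungrouped spikes and sines, and more general pairs of dictionaries, are treated in [6, 7]. Bajwa, Duarte and Calderbank [5] study groups of equal size, and their sparsity condition also has a second term involving block coherence. The long version [2] of [1] retains (3), which is the best guarantee we know for this example.

Bach [8] gave necessary conditions and sufficient conditions for consistent group selection in terms of a dual certificate. We analyze that certificate, using the primal-dual witness method of [9]. Sharp thresholds are known for Gaussian designs with equal groups [10]. Huang and Zhang [11] observed that uneven group sizes can hurt the group Lasso. Fourth-root weights appear, for a different reason, in work on overlapping groups [12].

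### 1.2. Our Contributions

For the example of [1], under the assumptions of Section 2, we obtain the following sparsity levels.

| Penalty | Sparsity | Status |
|---|---|---|
| Square-root weights [1, 2] | $cn/(d^3\log n)$ | earlier guarantee |
| Square-root weights | $n/(2d\log(n/d))$ | exact threshold |
| Best fixed weights | $n/\sqrt{d\log(n/d)}$ | exact threshold |
| Adapted group norms | $cn/\log n$ | guarantee |

The main result is the lower bound in the third row, which allows a separate weight for every group. A deterministic variant, weaker by a factor of order $\sqrt{\log n}$, covers two weights tuned on the data. The last row follows from a theorem for general dictionaries that removes the second term of (3).

### 1.3. Organization

Section 2 states the results. Section 3 proves them, with the supporting lemmata collected at its end. Section 4 concludes.

### 1.4. Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\Omega^*$ for the dual of a norm $\Omega$. The coherence parameters are
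$$\mu_B=\max_{g\ne j}\|X_g^TX_j\|,\qquad \mu_I=\max_g\|X_g^TX_g-I\|.$$
For a set $S$ of groups, $X_S$ collects their columns, $\Sigma=X_S^TX_S$, and $\Pi$ projects onto the orthogonal complement of the range of $X_S$. When $\Sigma$ is invertible, $R_j=X_j^TX_S\Sigma^{-1}$ for $j\notin S$. The letters $c,C$ denote positive absolute constants, $a\ll b$ means $a/b\to0$, and "w.h.p." means with probability $1-o(1)$.

## 2. RECOVERY LIMITS

Signals are generated as follows.

1. A *profile*, meaning a non-zero vector $b_g\in\mathbb R^{d_g}$ for each group, is fixed. Put $\theta_g=b_g/\|b_g\|$.
2. The support $S$ is a uniformly random set of $s$ groups.
3. We set $\beta_g^*=\varepsilon_gb_g$ for $g\in S$ and $\beta_g^*=0$ otherwise. The $\varepsilon_g$ are uniform signs, and $S$, $w$ and all the signs are independent.

These signals satisfy the statistical assumptions of [1], so our lower bounds apply to that model. Our positive results are claimed only for the sign-symmetric model above.

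Let $n=md$. The *cosine–block dictionary* is $X=[F\,|\,I_n]$, where $F$ is the orthonormal DCT matrix with columns
$$f_k(t)=c_k\cos\big(\omega_k(t+\tfrac12)\big),\qquad \omega_k=\pi k/n,\qquad 0\le k,t<n.$$
Here $c_0=\sqrt{1/n}$ and $c_k=\sqrt{2/n}$ for $k\ge1$. Each *frequency* $k$ is a singleton group. Each *block* $J_h=\{hd,\dots,hd+d-1\}$, $0\le h<m$, is a group of columns of $I_n$. Thus $G=n+m$. The letter $k$ always denotes a frequency and $h$ a block. We call $k$ an *edge* frequency if $\sin\omega_k<d^{-1/2}$. As $d\to\infty$, there are $o(n)$ of these.

As in [1], the weights $\lambda_g>0$ are fixed first and must then serve all sufficiently strong signals. We use two terms, both referring to the limit $n\to\infty$.

- The weights **succeed** at sparsity $s$ if the following holds for every profile and every $\sigma$ with $\max_g\sigma\sqrt{d_g+\log n}/\lambda_g\to0$. W.h.p., problem (2) has a unique solution, with group support $S$, whenever
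$$\min_{g\in S}\|b_g\|\ge2\Lambda,\qquad \Lambda:=\Big(\sum_{g\in S}\lambda_g^2\Big)^{1/2}.\tag{4}$$
- The weights **fail** at sparsity $s$ if, for every $\sigma\ge0$, there is a profile $b$ with the following property. For all sufficiently large $\alpha$, depending on $n$, under the profile $\alpha b$ there is probability at least $1/2-o(1)$ that every solution of (2) has a non-zero group outside $S$.

**Theorem 2.1.** *Consider the cosine–block dictionary with $\log n\ll d\ll n^{2/3}/\log n$. Fix $\delta\in(0,1)$ and let*
$$s_{\rm opt}=\frac{n}{\sqrt{d\log m}}.$$

*(a) If $(1+\delta)s_{\rm opt}\le s\le n/\log n$, then every deterministic choice of the $G$ weights fails.*

*(b) If $s\le(1-\delta)s_{\rm opt}$, then for any $\lambda>0$ the following weights succeed:*
$$\lambda_h=\lambda\Big(\frac d{\log m}\Big)^{1/4},\qquad \lambda_k=\begin{cases}\sqrt2\,\lambda&\text{for edge frequencies},\\ \lambda&\text{otherwise}.\end{cases}$$

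**Theorem 2.2.** *Consider the cosine–block dictionary with $\log n\ll d\ll\sqrt n/\log n$. Fix $\delta\in(0,1)$ and let*
$$s_{\rm sq}=\frac n{2d\log m}.$$
*The weights $\lambda_g=\lambda\sqrt{d_g}$ fail if $(1+\delta)s_{\rm sq}\le s\le n/\log n$, and succeed if $s\le(1-\delta)s_{\rm sq}$.*

In this dictionary $\mu_B^2=(2-o(1))/m$, so $s_{\rm sq}\sim\mu_B^{-2}/\log m$. The factor $d_{\min}/d_{\max}^2$ in (3) can therefore be dropped here, while the remaining factor $\mu_B^{-2}/\log p$ has the right order. With the weights $4\sigma(1+\epsilon)\sqrt{d_g}$ of [1], our noise condition holds when $\epsilon\gg\sqrt{\log n}$, and (4) follows from assumption $A_3$ there.

The fourth root has a simple informal explanation. Give the frequencies weight $1$ and the blocks weight $r$, and let $\rho=s/G$. In the dual certificate, the active cosines put energy $\rho d$ into each inactive block, which forces $r^2>\rho d$. If all active blocks oscillate at one frequency, their energy falls on about $m$ cosines. The largest of these coefficients has order $r\sqrt{\rho\log m}$ and must stay below $1$. The two constraints meet at $r^4\asymp d/\log m$.

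Tuning the two weights on the data cannot remove the factor $\sqrt d$, even if only rough estimates are wanted.

**Proposition 2.3.** *Consider the cosine–block dictionary with any $m,d\ge1$. Let every non-zero block of $\beta^*$ be a multiple of $(\sin\frac{\pi t}{d+1})_{t=1}^d$. Let $\widehat\beta$ solve (2) for any $y$, with any common weight on the frequencies and any common weight on the blocks. Let $n_1$ and $n_2$ count the non-zero frequencies and the non-zero blocks of $\beta^*$ that satisfy $\|\widehat\beta_g-\beta_g^*\|\le\|\beta_g^*\|/2$. Then*
$$n_1n_2\le22\,m^2 .$$

A random support with $s\gg d\gg1$ contains about $s$ frequencies and $s/d$ blocks. For such signals, all active groups can be estimated to within 50% only if $s\le(\sqrt{22}+o(1))\,n/\sqrt d$.

Changing the norms does remove the loss, and not only in this example.

**Theorem 2.4.** *There are absolute constants $c,C$ with the following property. Let $X$ be any dictionary, with any group sizes, such that*
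$$\mu_I\le\frac14,\qquad \mu_B\le\frac c{\log p},\qquad s\le\frac{c\,G}{\|X\|^2\log p}.\tag{5}$$
*There are norms $\Omega_g$, depending only on the partitioned matrix $X$ and on $s$, for which the following holds. Take all $\lambda_g=\lambda>0$ with $\lambda\ge C\sigma\sqrt{\log p}$, and any profile with $\min_g\|b_g\|\ge9\lambda d_{\max}^{3/2}\sqrt s$. Then, with probability at least $1-C/p$, problem (2) has a unique solution and its group support is $S$.*

The sparsity condition in (5) is that of [4], with groups in place of columns. For the cosine–block dictionary with $m\ge C\log^2n$, it allows $s$ of order $n/\log n$. We have not optimized the signal strength in Theorem 2.4, and we do not claim that the norms can be evaluated efficiently.

## 3. PROOFS

All the theorems rest on the usual optimality conditions [8, 9]. Suppose $\Sigma$ is invertible, and let $\check\beta$ be the unique minimizer of (2) among vectors supported on $S$. There are $\check\zeta_g\in\lambda_g\,\partial\Omega_g(\check\beta_g)$, $g\in S$, with
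$$\check\beta_S-\beta_S^*=\Sigma^{-1}(X_S^Tw-\check\zeta).\tag{6}$$

**Lemma 3.1.** *The vector $\check\beta$ solves (2) if and only if*
$$\Omega_j^*\big(R_j\check\zeta+X_j^T\Pi w\big)\le\lambda_j\quad\text{for all }j\notin S.\tag{7}$$
*If all these inequalities are strict, it is the only solution.*

*Proof.* By (6), the vector in (7) equals $X_j^T(y-X\check\beta)$, so (7) is the subgradient condition at the zero groups. All solutions share the same residual. A subgradient of a norm at a non-zero point has dual norm one, so strict inequality forces every solution to vanish outside $S$. ∎

We also use four known inequalities.

**(T1)** [16] Let $Z_g\succeq0$ be $N\times N$ matrices with $\|Z_g\|\le L$ and $\rho\|\sum_gZ_g\|\le M$. If $S$ includes each index independently at a common rate at most $\rho$, then
$$\Pr\Big(\big\|\textstyle\sum_{g\in S}Z_g\big\|\ge x\Big)\le N(eM/x)^{x/L}\qquad(x\ge eM).$$
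An event that is increasing in $S$ is at most twice as likely for a uniform $s$-subset as for independent sampling at rate $s/G$ [4, 5].

**(T2)** If $0\le x_g\le L$, $S$ is a uniform $s$-subset, and $\bar x=\frac sG\sum_gx_g$, then
$$\Pr\Big(\big|\textstyle\sum_{g\in S}x_g-\bar x\big|>x\Big)\le2e^{-x^2/(2L\bar x+Lx)}.$$
This is Bernstein's inequality, which holds without replacement by [17, Theorem 4].

**(T3)** [18, Theorem 2.1] For a fixed matrix $M$ and independent uniform signs,
$$\Pr\big(\big|\|M\varepsilon\|-\|M\|_F\big|>x\big)\le2e^{-cx^2/\|M\|^2}.$$

**(T4)** [19, Theorem 4.4] For vectors $x_i$ in a normed space and scalars $|\alpha_i|\le1$,
$$\Pr\big(\|\textstyle\sum_i\alpha_i\varepsilon_ix_i\|>1\big)\le2\Pr\big(\|\sum_i\varepsilon_ix_i\|>1\big).$$

For the cosine–block dictionary, let $A$ and $B$ be the active frequencies and blocks, and put $T=\bigcup_{h\in B}J_h$. Let $f_{k,h}$ and $f_{k,T}$ be the restrictions of $f_k$ to $J_h$ and $T$. Then
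$$\|f_{k,h}\|^2\le2/m,\qquad\sum_h\|f_{k,h}\|^2=1,\qquad\sum_kf_{k,h}f_{k,h}^T=I_d.\tag{8}$$
Summing a geometric series shows that, for every non-edge $k$ and every $\varphi$,
$$\Big|\sum_{t=1}^d\cos^2(\omega_kt+\varphi)-\frac d2\Big|\le\frac1{2\sin\omega_k}\le\frac{\sqrt d}2.\tag{9}$$

Let $W$ and $W_h$ be the submatrices of $F$ with columns $A$ and with rows $T$ and $J_h$, respectively. Then $\Sigma=\begin{pmatrix}I&W^T\\W&I\end{pmatrix}$. If $\|W\|<1$, then for $k\notin A$, $h\notin B$ and any $\zeta=(\zeta_A,\zeta_B)$,
$$\begin{aligned}R_k\zeta&=f_{k,T}^T(I-WW^T)^{-1}(\zeta_B-W\zeta_A),\\ R_h\zeta&=W_h(I-W^TW)^{-1}(\zeta_A-W^T\zeta_B).\end{aligned}\tag{10}$$
Finally, $\Theta$ denotes the block-diagonal matrix with diagonal blocks $\theta_h$, $h\in B$. Its columns are orthonormal.

### 3.1. The lower bounds

Put $\rho=s/G=(1-o(1))s/n$ and $\eta=\delta/20$. In both theorems $\rho m\gg\log n$ and $\rho\le1/\log n$, so Lemmata 3.2 and 3.3 apply.

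*Reduction.* Choose any numbers $0\le\lambda'_g\le\lambda_g$. For $g\in S$ set $\zeta_g=\lambda_g\varepsilon_g\theta_g$ and $\zeta'_g=\lambda'_g\varepsilon_g\theta_g$. We claim that the weights fail provided that
$$\text{w.h.p. }\Sigma\text{ is invertible and }\max_{j\notin S}\|R_j\zeta'\|/\lambda_j>1.\tag{11}$$

Fix $S$, $\varepsilon$ and $w$ with $\Sigma$ invertible, and scale the profile by $\alpha\to\infty$. The error (6) stays bounded, so $\check\zeta\to\zeta$. By Lemma 3.1 and Fatou's lemma, the lower limit of the probability that no solution is supported in $S$ is at least
$$\Pr\Big(\Sigma\text{ is invertible and }\max_{j\notin S}\|R_j\zeta+X_j^T\Pi w\|/\lambda_j>1\Big).$$
Multiply $w$ by an extra independent sign, which preserves its law, and condition on $S$ and $w$. Apply (T4) in the norm $\max_j\|x_j\|/\lambda_j$, with coefficient $\lambda_g'/\lambda_g$ for group $g$ and coefficient $0$ for the noise. Given (11), the displayed probability is at least $1/2-o(1)$, as claimed.

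*Proof of Theorem 2.1(a).* Let $\ell$ be the $\lceil\eta n\rceil$-th smallest frequency weight. Let $h$ be a block of least weight, and write $\lambda_h=r\ell$.

**Case 1: $r^2\le(1-3\eta)\rho d$.** Take any profile. Set $\lambda'_k=\ell$ for frequencies with $\lambda_k\ge\ell$, and $\lambda'_g=0$ for all other groups. W.h.p. $h\notin B$, and then (10) gives
$$R_h\zeta'=\ell M\varepsilon_A,\qquad M=W_h(I-W^TW)^{-1}D,$$
where $D$ is diagonal with entries $\mathbf 1\{\lambda_k\ge\ell\}$.

Fewer than $\eta n$ frequencies have $\lambda_k<\ell$, so (8) gives $\sum_{\lambda_k\ge\ell}\|f_{k,h}\|^2\ge(1-2\eta)d$. By Lemma 3.2, w.h.p.
$$\|W_hD\|_F^2\ge(1-2\eta-o(1))\rho d,\qquad \|M-W_hD\|_F=o(\sqrt{\rho d}),\qquad\|M\|=O(\sqrt\rho).$$
Since $d\to\infty$, (T3) yields $\|M\varepsilon_A\|^2>(1-3\eta)\rho d\ge r^2$ w.h.p. This is (11).

**Case 2: $r^2>(1-3\eta)\rho d$.** At least $\eta n$ frequencies have $\lambda_k\le\ell$. After the edge frequencies and the multiples of $m$ are discarded, at least $\eta n/2$ remain. Cut each of the $d$ intervals $(im,(i+1)m)$ into $\lceil1/\eta\rceil$ pieces of length at most $\eta m$. One piece contains a set $K$ of at least $\eta^2m/4$ remaining frequencies.

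Index the positions in a block by their offset $u$ from its center, so that $|u|\le(d-1)/2$. Pick $k_0\in K$, and give every block the unit direction $\theta(u)\propto\cos(\omega_{k_0}u)$. Put
$$\gamma_k=d^{-1/2}\sum_u\theta(u)\cos(\omega_ku).\tag{12}$$
By (9), $\gamma_{k_0}=2^{-1/2}+o(1)$. For $k\in K$ we have $|(\omega_k-\omega_{k_0})u|\le\pi\eta/2$, and hence
$$\gamma_k\ge\gamma_{k_0}-\pi\eta/2\ge(1-3\eta)/\sqrt2.$$

Set $\lambda'_g=r\ell$ on all blocks and $\lambda'_g=0$ on all frequencies. By (10) and Lemma 3.3, w.h.p. some $k\in K\setminus A$ satisfies
$$\frac{R_k\zeta'}{\ell}\ge(1-2\eta)(1-3\eta)\,r\sqrt{\rho\log m}\ge(1-7\eta)\,\rho\sqrt{d\log m}\ge(1-7\eta)(1+\delta-o(1))>1.$$
Since $\lambda_k\le\ell$, this is (11). ∎

*Proof of the failure statement in Theorem 2.2.* Give every block the direction $\theta\equiv d^{-1/2}$, and let $K=\{1,\dots,\lfloor\eta m\rfloor\}$. On $K$ we have $\gamma_k\ge\cos(\pi\eta/2)\ge1-2\eta$. Set $\lambda_g'=\lambda\sqrt d$ on blocks and $\lambda'_g=0$ on frequencies. By Lemma 3.3, w.h.p. some $k\in K\setminus A$ satisfies
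$$R_k\zeta'/\lambda\ge(1-2\eta)^2\sqrt{2d\rho\log m}\ge(1-4\eta)\sqrt{1+\delta-o(1)}>1.\qquad∎$$

### 3.2. Attaining the thresholds

We prove Theorem 2.1(b) and the success statement of Theorem 2.2 together. Write $\lambda_h=r\lambda$ and $\lambda_k=a_k\lambda$, and let $D=\operatorname{diag}(a_k)_{k\in A}$. Now let $\rho$ be $(1-\delta)/n$ times the relevant threshold, so that $s\le\rho G$. Then
$$\rho d\le(1-\delta)r^2,\qquad r^2\rho\log m=\begin{cases}1-\delta&\text{in Theorem 2.1},\\(1-\delta)/2&\text{in Theorem 2.2}.\end{cases}\tag{13}$$
Condition on a support for which Lemma 3.2 holds, including part (a) for the sums used below. Since $\log m\ge\frac13\log n$, we have $r\|W\|=o(1)$. Also $r\ge1$.

Let $\zeta_g=\lambda_g\varepsilon_g\theta_g$. We first show that w.h.p.
$$\|R_j\zeta\|\le(1-\delta/4)\lambda_j\quad\text{for all }j\notin S.\tag{14}$$

*Inactive blocks.* By (10), $R_h\zeta=\lambda M_h\varepsilon_S$, where
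$$M_h=W_h(I-W^TW)^{-1}[D\,|\,{-r}W^T\Theta]=W_h\big([D\,|\,0]+E\big),\qquad\|E\|=o(1).$$
Only $o(n)$ frequencies have $a_k\ne1$, so $\sum_ka_k^2\|f_{k,h}\|^2=(1+o(1))d$. Lemma 3.2 gives $\|M_h\|_F^2\le(1+o(1))\rho d$ and $\|M_h\|=O(\sqrt\rho)$. By (T3), (13) and $d\gg\log n$, w.h.p. every inactive block satisfies
$$\|M_h\varepsilon_S\|\le(1+o(1))\sqrt{\rho d}+O(\sqrt{\rho\log n})\le(1-\delta/4)r.$$

*Inactive frequencies.* Here $R_k\zeta=\lambda f_{k,T}^T\Gamma\varepsilon_S$, where
$$\Gamma=(I-WW^T)^{-1}[-WD\,|\,r\Theta]=[0\,|\,r\Theta]+E',\qquad\|E'\|=o(r).$$
Put $V_k=\|\Gamma^Tf_{k,T}\|^2$ and $v_k=\sum_{h=0}^{m-1}\langle f_{k,h},\theta_h\rangle^2\le1$. Lemma 3.2 and (13) give
$$V_k\le r^2\rho\,(v_k+o(1)),\qquad\sum_kV_k=\|\Gamma\|_F^2=O(\rho^2n+r^2\rho m)=O(m/\log m).\tag{15}$$

We claim that $v_k\le\frac12+o(1)$ for all but $4\log m$ non-edge frequencies. Define
$$\Phi_h(\omega)=\sum_{t\in J_h}\theta_h(t)e^{i\omega(t+1/2)},\qquad Q=\sum_h\Phi_h^2 .$$
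For $k\ge1$, the identity $2(\operatorname{Re}z)^2=|z|^2+\operatorname{Re}z^2$ gives
$$v_k=\frac1n\sum_h|\Phi_h(\omega_k)|^2+\frac1n\operatorname{Re}Q(\omega_k).$$
For non-edge $k$, the first term is at most $\frac12+o(1)$ by Cauchy–Schwarz and (9).

The polynomials $\Phi_h^2$ use disjoint sets of exponents in $\{1,\dots,2n-1\}$. Their coefficients are values of $\theta_h*\theta_h$, so they have modulus at most $1$. Parseval's identity on $\mathbb Z_{2n}$ then gives $\sum_k|Q(\omega_k)/n|^2\le4$. Thus the second term exceeds $(\log m)^{-1/2}$ for at most $4\log m$ frequencies, which proves the claim.

By (13) and (15), in either theorem all but $4\log m$ frequencies satisfy
$$V_k/a_k^2\le V:=\frac{1-\delta+o(1)}{2\log m}.$$
Let $\xi=(1-\delta/2)/2$. By Hoeffding's inequality, frequency $k$ violates (14) with probability at most $2\exp(-\xi a_k^2/V_k)$. The function $e^{-\xi/x}/x$ increases on $(0,\xi]$, so the non-exceptional frequencies contribute at most
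$$\frac{2\sum_kV_k}{V}\,e^{-\xi/V}=O(m)\cdot m^{-(1-\delta/2)/(1-\delta+o(1))}=o(1).$$
Each exceptional frequency has $V_k\le2/\log m$ and contributes at most $2m^{-1/8}$. This proves (14).

*Noise and finite signal strength.* By Gaussian concentration, w.h.p. both $\|X_g^Tw\|$ and $\|X_g^T\Pi w\|$ are at most $\sigma(\sqrt{d_g}+2\sqrt{\log n})=o(\lambda_g)$ for every $g$. Then (6) and (4) give
$$\|\check\beta-\beta^*\|\le(1+o(1))\Lambda\le\tfrac23\min_{g\in S}\|b_g\|.$$
So every active group of $\check\beta$ is non-zero, and $\check\zeta_A=\zeta_A$.

The directions of two non-zero vectors $x,x'$ differ by at most $2\|x-x'\|/\|x\|$. Hence $\|\check\zeta_B-\zeta_B\|\le2r\lambda$. By (10),
$$|R_k(\check\zeta-\zeta)|=O(r\lambda\sqrt\rho)=o(\lambda),\qquad\|R_h(\check\zeta-\zeta)\|=o(r\lambda).$$
Together with (14), these bounds make (7) strict. ∎

### 3.3. Proof of Proposition 2.3

Call the frequency weight $\lambda_{\rm f}$ and the block weight $\lambda_{\rm b}$, and let $z=y-X\widehat\beta$. Optimality gives $|f_k^Tz|\le\lambda_{\rm f}$, with equality when $\widehat\beta_k\neq0$. It also gives $\|z_{J_h}\|\le\lambda_{\rm b}$, with $z_{J_h}=\lambda_{\rm b}\widehat\beta_h/\|\widehat\beta_h\|$ when $\widehat\beta_h\ne0$. Hence
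$$n_1\lambda_{\rm f}^2\le\|z\|^2\le m\lambda_{\rm b}^2.\tag{16}$$

Let $x\in\mathbb R^n$ equal $\beta_h^*/\|\beta_h^*\|$ on the $n_2$ well-estimated blocks and zero elsewhere, and let $\hat x=F^Tx$. On each of these blocks, the angle between $\widehat\beta_h$ and $\beta^*_h$ is at most $\pi/6$. Therefore
$$\tfrac{\sqrt3}2\lambda_{\rm b}n_2\le\langle z,x\rangle\le\lambda_{\rm f}\|\hat x\|_1.$$

The squared increments of one normalized sine arch, padded with zeros, sum to $4\sin^2\frac\pi{2d+2}\le\pi^2/d^2$. Each increment of $x$ involves at most two arches. Since $F$ diagonalizes the Laplacian of the path,
$$\sum_k\frac{4k^2}{n^2}\hat x_k^2\le\sum_k4\sin^2(\omega_k/2)\,\hat x_k^2=\sum_{t=0}^{n-2}(x_{t+1}-x_t)^2\le\frac{2\pi^2n_2}{d^2}.$$
Cauchy–Schwarz with the weights $1+k^2/m^2$ now gives
$$\|\hat x\|_1^2\le(1+\pi m/2)(1+\pi^2/2)\,n_2\le16mn_2.$$
Thus $n_2\lambda_{\rm b}^2\le22m\lambda_{\rm f}^2$. Multiplying by (16) completes the proof. ∎

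### 3.4. Proof of Theorem 2.4

Call $S$ *good* if $\|\Sigma-I\|\le\frac12$ and $\max_{j\notin S}\|R_j\|\le\kappa$, with $\kappa$ as in Lemma 3.4. Let $R_{jg}$ be the submatrix of $R_j$ belonging to group $g$. Set $R_{jg}=0$ unless $S$ is good, $j\notin S$ and $g\in S$.

We construct norms in which these random matrices act as a contraction. Adapting a norm to a family of matrices goes back to Rota and Strang [14]. The geometric series below is the device used in Rubio de Francia's iteration [15].

*The norms.* Let $\mathcal V_g$ be the unit sphere of $\mathbb R^{d_g}$, and let $\mathcal V$ be the disjoint union of these spheres. Define a sub-Markov kernel $\mathsf P$ on $\mathcal V$ as follows. From $v\in\mathcal V_j$, draw a fresh support $S$, and then move to
$$v_g'=\frac{R_{jg}^Tv}{\|R_{jg}^Tv\|}\in\mathcal V_g\qquad\text{with probability}\qquad p_g=\frac{\|R_{jg}^Tv\|^2}{\kappa^2}.$$
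Terms with $p_g=0$ are omitted. Note that $\sum_gp_g\le1$.

Let $\nu_0$ be the uniform distribution on the $p$ coordinate vectors, and put
$$\nu=\sum_{i\ge0}2^{-i-1}\nu_0\mathsf P^i .$$
This measure has mass at most one and satisfies $\nu=\frac12\nu_0+\frac12\nu\mathsf P$. In particular, $\nu\ge\nu_0/2$ and $\nu\mathsf P\le2\nu$. With $q=2\log_2(2p)$, define
$$N_g(z)=\Big(\int_{\mathcal V_g}|\langle v,z\rangle|^q\,d\nu(v)\Big)^{1/q},\qquad\Omega_g^*(z)^2=N_g(z)^2+\frac{\|z\|^2}{d_g},$$
and let $\Omega_g$ be the dual of $\Omega_g^*$. Since $\|z\|_\infty/\sqrt2\le N_g(z)\le\|z\|$,
$$N_g\le\Omega_g^*\le\sqrt3\,N_g,\qquad\|z\|/\sqrt{d_g}\le\Omega_g^*(z)\le\sqrt2\,\|z\|.\tag{17}$$

The function $\frac12(\Omega_g^*)^2$ is $1/d_g$-strongly convex. Its conjugate $\frac12\Omega_g^2$ therefore has a $d_g$-Lipschitz gradient, equal to $\Omega_g\nabla\Omega_g$ away from zero. By (17), $\|\nabla\Omega_g\|\le\sqrt{d_g}$ and $\Omega_g(x)\ge\|x\|/\sqrt2$. For non-zero $x,x'$ it follows that
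$$\|\nabla\Omega_g(x)-\nabla\Omega_g(x')\|\le\frac{2d_g\|x-x'\|}{\Omega_g(x)}\le\frac{3d_g\|x-x'\|}{\|x\|}.\tag{18}$$

*The certificate.* Put $z_g=\nabla\Omega_g(b_g)$. These vectors are deterministic, and $N_g(z_g)\le\Omega_g^*(z_g)=1$. Let $Y_j=\sum_g\varepsilon_gR_{jg}z_g$, and define $\phi(v)=|\langle v,z_g\rangle|^q$ for $v\in\mathcal V_g$. For $v\in\mathcal V_j$, the inequalities of Khintchine and Jensen give
$$\mathbb E|\langle v,Y_j\rangle|^q\le(q\kappa^2)^{q/2}\,\mathbb E_S\Big(\sum_gp_g\langle v'_g,z_g\rangle^2\Big)^{q/2}\le(q\kappa^2)^{q/2}\,(\mathsf P\phi)(v).$$
Integrating against $\nu$ and using $\nu\mathsf P\le2\nu$, we obtain
$$\mathbb E\sum_jN_j(Y_j)^q\le2(q\kappa^2)^{q/2}\sum_gN_g(z_g)^q\le2G\,(q\kappa^2)^{q/2}.$$
By Markov's inequality and (17), with probability at least $1-2G\,2^{-q}\ge1-1/p$,
$$\max_j\Omega_j^*(Y_j)\le2\kappa\sqrt{3q}\le\tfrac14.\tag{19}$$
The last inequality holds when the constant $c$ in (5) is small enough.

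*Noise and finite signal strength.* Given $S$, the variables $\langle v,X_j^Tw\rangle$ and $\langle v,X_j^T\Pi w\rangle$ are centered Gaussians of variance at most $2\sigma^2$. Their $q$-th absolute moments are at most $(2q\sigma^2)^{q/2}$. Integrate against $\nu$ and apply Markov's inequality again. With probability at least $1-1/p$, every $j$ satisfies
$$\max\{\Omega_j^*(X_j^Tw),\ \Omega_j^*(X_j^T\Pi w)\}\le2\sigma\sqrt{6q}\le\lambda/4.\tag{20}$$

Suppose that $S$ is good and that (19) and (20) hold. By (6) and (17), $\|\check\beta-\beta^*\|\le3\lambda\sqrt{sd_{\max}}$, so no active group vanishes. Put $\zeta_g=\lambda\varepsilon_gz_g$, so that $R_j\zeta=\lambda Y_j$. By (18) and the strength assumption, $\|\check\zeta-\zeta\|\le\lambda$. Hence
$$\Omega_j^*\big(R_j(\check\zeta-\zeta)\big)\le\sqrt2\,\kappa\lambda\le\lambda/4.$$
The left side of (7) is therefore at most $3\lambda/4$, and Lemma 3.1 applies. ∎

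### 3.5. Useful Lemmata

The first lemma describes a typical support in the cosine–block dictionary.

**Lemma 3.2.** *Suppose $s\le\rho G$, $\rho m\gg\log n$ and $\rho\le1/\log n$. The following hold w.h.p., with uniform error terms.*

*(a) For any $O(n)$ prescribed families of numbers $x_g\in[0,4/m]$,*
$$\sum_{g\in S}x_g=\frac sG\sum_gx_g+o\Big(\rho\max\Big\{1,\sum_gx_g\Big\}\Big).$$

*(b) For all $k$ and $h$,*
$$|B|\le2\rho m,\qquad\|f_{k,T}\|^2\le2\rho,\qquad\|W_h\|_F^2\le2\rho d,\qquad\|W\|_F^2\le4\rho^2n.$$

*(c) $\|W_h\|^2\le6\rho$ for all $h$, and $\|W\|^2=o(\rho\log n)=o(1)$.*

*Proof.* Part (a) follows from (T2) and a union bound. The first three bounds in (b) follow from (a) and (8). The last follows from $\|W\|_F^2=\sum_{h\in B}\|W_h\|_F^2$.

For (c), apply (T1) to $W_hW_h^T=\sum_{k\in A}f_{k,h}f_{k,h}^T$ with $L=2/m$, $M=\rho$ and $x=6\rho$. Summed over all $h$, the failure probability is at most $2n(e/6)^{3\rho m}=o(1)$.

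Next, condition on a set $B$ for which $\max_k\|f_{k,T}\|^2\le2\rho$. Then $A$ is a uniform set of $s-|B|\le2\rho n$ frequencies, and $\sum_kf_{k,T}f_{k,T}^T=I$. Apply (T1) to $WW^T$ with $L=M=2\rho$. This gives $\|W\|^2\le2\rho x$ except with probability $2n(e/x)^x$, which is $o(1)$ for $x=\log n/\sqrt{\log\log n}$. ∎

The next lemma supplies the exact constants in the lower bounds. Its proof uses the truncated second-moment method from detection theory [13].

**Lemma 3.3.** *Let $\rho=s/G$ satisfy the hypotheses of Lemma 3.2, and fix $\gamma,a>0$ and $\eta\in(0,\frac12)$. Let $K\subset(im,(i+1)m)$, for an integer $i$, be a set of at least $am$ frequencies. Suppose all blocks have the same direction $\theta$, that $\theta$ is even in the offset $u$, and that the numbers (12) satisfy $\gamma_k\ge\gamma$ on $K$. Then w.h.p. some $k\in K\setminus A$ satisfies*
$$Z_k:=f_{k,T}^T(I-WW^T)^{-1}\Theta\varepsilon_B\ \ge\ (1-2\eta)\,\gamma\sqrt{2\rho\log m}.\tag{21}$$

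*Proof.* Put $\psi_{kh}=\sqrt2\cos(\pi k(h+\frac12)/m)$. Since $\theta$ is even,
$$\langle f_{k,h},\theta\rangle=\gamma_k\psi_{kh}/\sqrt m.$$
The sum $\sum_{h=0}^{m-1}\cos(\pi j(h+\frac12)/m)$ vanishes for every integer $j$ not divisible by $2m$. Hence
$$\sum_{h=0}^{m-1}\psi_{kh}\psi_{k'h}=m\,\mathbf 1\{k=k'\}\qquad(k,k'\in K).\tag{22}$$

Define
$$\tau=(1-\eta)\sqrt{\frac{2\log m}{\rho m}}=o(1),\qquad\mathcal L_k=\prod_{h\in B}(1+\tau\psi_{kh}\varepsilon_h),$$
and let $\Pr_k$ be the probability measure with density $\mathcal L_k$. Under $\Pr_k$ the law of $S$ is unchanged. Given $S$, the signs $\varepsilon_h$, $h\in B$, are independent with means $\tau\psi_{kh}$.

Let $E_k$ be the event that $\|W\|<1$, $k\notin A$, $\mathcal L_k\le m^{1-\eta}$, and (21) holds. We show that $\Pr_k(E_k)\to1$ uniformly on $K$.

W.h.p. we have $k\notin A$, the conclusions of Lemma 3.2, and $\sum_{h\in B}\psi_{kh}^2=(1+o(1))\rho m$. Fix such an $S$. The coefficient vector of $\varepsilon_B$ in $Z_k$ has norm $O(\sqrt\rho)$, and lies within $o(\sqrt\rho)$ of $(\gamma_k\psi_{kh}/\sqrt m)_{h\in B}$. Under $\Pr_k$, therefore, $Z_k$ has variance $O(\rho)$ and mean at least
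$$(\gamma-o(1))\,\tau\rho\sqrt m=(1-\eta-o(1))\,\gamma\sqrt{2\rho\log m}.$$
Moreover,
$$\log\mathcal L_k=\tau\sum_{h\in B}\psi_{kh}\varepsilon_h-\big(\tfrac12+o(1)\big)\tau^2\sum_{h\in B}\psi_{kh}^2 .$$
Under $\Pr_k$ the first term has mean $\tau^2\sum_{h\in B}\psi_{kh}^2$ and variance $O(\log m)$. Thus $\log\mathcal L_k/\log m\to(1-\eta)^2<1-\eta$ in probability. Chebyshev's inequality for $Z_k$ now gives $\Pr_k(E_k)\to1$.

Let $\Xi=|K|^{-1}\sum_{k\in K}\mathcal L_k\mathbf 1_{E_k}$. Under the original measure, $\mathbb E\,\Xi=1-o(1)$ and $\mathbb E\,\mathcal L_k^2\mathbf 1_{E_k}\le m^{1-\eta}$.

Maclaurin's inequality states that the mean product of a uniform $s$-subset of non-negative numbers is at most the $s$-th power of their average. Assign the number $1$ to each frequency and the number $1+\tau^2\psi_{kh}\psi_{k'h}$ to block $h$. For $k\ne k'$ their average is $1$ by (22), so
$$\mathbb E\,\mathcal L_k\mathcal L_{k'}=\mathbb E\prod_{h\in B}(1+\tau^2\psi_{kh}\psi_{k'h})\le1.$$
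Therefore $\mathbb E\,\Xi^2\le1+m^{1-\eta}/|K|=1+o(1)$, and $\Pr(\Xi>0)\ge(\mathbb E\,\Xi)^2/\mathbb E\,\Xi^2\to1$. ∎

The last lemma is a version of [5, Theorem 1] without its coherence-dependent bound on $s$. The argument follows the decoupling proofs for singleton groups in [20, 21].

**Lemma 3.4.** *There is an absolute constant $C_0$ such that, if (5) holds with $c$ small enough, then with probability at least $1-C/p$,*
$$\|\Sigma-I\|\le\tfrac12\qquad\text{and}\qquad\max_{j\notin S}\|R_j\|\le\kappa:=\sqrt{C_0c/\log p}.$$

*Proof.* In this proof the constants $C$ do not depend on $c\le1$. First sample the groups independently at rate $\rho=s/G$, so that $\rho\|X\|^2\le c/\log p$. We use (T1) with $x=6M+CL\log p$.

For each $j$, apply it to the matrices $X_j^TX_gX_g^TX_j$, $g\ne j$, with $L=c^2/\log^2p$ and $M=\frac54\rho\|X\|^2$. Apply it also to the matrices $X_gX_g^T$, acting on the range of $X$, with $L=\frac54$. Except with probability $2p^{-4}$,
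$$\max_j\|X_j^TX_{S\setminus\{j\}}\|^2\le\frac{Cc}{\log p},\qquad\|X_S\|^2\le C\log p.\tag{23}$$

Let $H$ be $\Sigma$ with its diagonal blocks set to zero. Let $\mathcal U$ be an independent, uniformly random subset of the groups, and put $S_1=S\cap\mathcal U$ and $S_2=S\setminus\mathcal U$. Each ordered pair of distinct active groups lies in $S_1\times S_2$ with probability $\frac14$. Hence
$$\|H\|\le4\,\mathbb E_{\mathcal U}\|X_{S_1}^TX_{S_2}\|.$$

Given $\mathcal U$, the sets $S_1$ and $S_2$ are independent, and (23) for $S$ implies (23) for $S_1$. Condition on an $S_1$ satisfying (23). Apply (T1) to $\sum_{j\in S_2}X_{S_1}^TX_jX_j^TX_{S_1}$, with $L=Cc/\log p$ and $M=Cc$. For small $c$, this gives $\|X_{S_1}^TX_{S_2}\|\le\frac1{32}$ outside an event of total probability at most $3p^{-4}$.

On that event we still have $\|X_{S_1}^TX_{S_2}\|\le\|X\|_F^2\le\frac54p$. Thus $\mathbb E(\|H\|-\frac18)_+\le15p^{-3}$, and so $\Pr(\|H\|>\frac14)\le120p^{-3}$.

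The event $\|H\|>\frac14$ and the failure of (23) are both increasing in $S$. Passing to a uniform $s$-subset therefore at most doubles their probabilities. Outside them, $\|\Sigma-I\|\le\mu_I+\|H\|\le\frac12$ and $\|R_j\|\le2\|X_j^TX_S\|\le\kappa$. ∎

## 4. CONCLUSION

For strong sign-symmetric signals in the cosine–block dictionary, and in the stated ranges of $d$, the power of $d$ in the guarantee of [1] falls from $3$ to exactly $1$ with the same weights. It falls to exactly $1/2$ with the best fixed weights, and to $0$ once the Euclidean group norms are replaced. We do not know whether the last improvement can be achieved for every dictionary satisfying (5) with efficiently computable norms.
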